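# Shape-restricted Calibration of Many Classifiers Costs as Much as a Lookup Table, Even with Learned Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—The score of one classifier can be calibrated by a polynomial that is monotone, takes values in [0,1], and has coefficients within an $\ell_1$ budget. This paper determines the budget that such a model needs for $m$ classifiers. The features may be arbitrary, and they may be selected for the target from a doubly exponentially large dictionary. For independent binary scores, an unrestricted model approximates every monotone calibrating function with budget $\exp(O(\sqrt m\log m))$. If monotonicity alone, or the range constraint alone, is imposed, the necessary budget becomes $2^{m/2-o(m)}$, which is that of the full lookup table. This holds for every dictionary of up to $\exp\exp(m^{1/2-o(1)})$ features, whereas $\exp\exp(m^{1/2+o(1)})$ features reduce the budget to one. Both exponents are therefore sharp. The result extends to quantized and continuous scores. A second theorem shows that a logistic link with log loss does not restore the unrestricted budget.**

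***Index Terms*—Classification calibration, multiple classifiers, shape restriction, monotone functions, nonlinear approximation, lower bounds**

## I. Introduction

Suppose that $m$ classifiers score the same sample and that each score is quantized into $K$ levels. The score vector $x$ lies in $\Omega=\{1,\dots,K\}^m$. Let its law $\mu$ be uniform, as it is for independent scores and equal-frequency bins. The calibrating function $f(x)=\mathbb P\{Y=1\mid x\}$ is assumed to be *monotone*, meaning non-decreasing in every score. The excess Brier score of a predictor $p$ is $\|p-f\|_2^2$.

For one classifier, Wang, Li and Dang [1] obtained a calibrator that is flexible, monotone, continuous and tractable. They fit a polynomial under three constraints: monotonicity, range in $[0,1]$, and an $\ell_1$ budget on the coefficients. Their first open direction is the extension to multiple classifiers. A general form of such an extension is

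$$p=\sum_{\phi\in\Phi}a_\phi\,\phi,\qquad \sum_{\phi\in\Phi}|a_\phi|\le\lambda, \tag{1}$$

where the *dictionary* $\Phi$ is a finite set of functions with $\|\phi\|_2\le1$. Write $\|p\|_\Phi$ for the least $\lambda$ in (1), with $\|p\|_\Phi=\infty$ if there is no representation.

Two kinds of models have this form. In a linear space of dimension $D$, an orthonormal basis gives $\|p\|_\Phi\le\sqrt D\|p\|_2$. In an ensemble, $\Phi$ contains every base learner that training could select, and $\lambda$ is the total weight of the selected members. The members need not be monotone, and the weights may have either sign.

The question is which budget allows (1) to approximate every monotone $f$ while respecting the shape constraints. Call $\Phi$ *admissible* if

$$\log|\Phi|\le \ell(m,K):=\exp\!\Big(\frac{\sqrt m}{K\log^3m}\Big). \tag{2}$$

For fixed $K$ and large $m$, one admissible dictionary contains all $[-1,1]$-valued trees, networks and programs that can be stored in $\exp(m^{0.49})$ bits.

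This paper has three findings. First, for every admissible dictionary, a small constant error requires

$$\lambda\ge K^{m/2}e^{-o(m)} \tag{3}$$

as soon as $p$ is required to be monotone, or required to lie in $[0,1]$ (Theorem 7). Second, the bound is sharp in two ways. A lookup table has budget $K^{m/2}$, and for fixed $K$ the exponent $1/2$ of $m$ in (2) cannot be increased (Theorem 6). Third, a monotone logit fitted under log loss still needs budget $\exp(m^{3/4})$ (Theorem 8). Table I summarizes the binary case.

TABLE I. BUDGET FOR SMALL CONSTANT ERROR WITH $m$ BINARY SCORES

| Constraint on $p$ | Dictionary | Budget | Theorem |
|---|---|---|---|
| None | $\exp(O(\sqrt m\log m))$ features | $\le\exp(O(\sqrt m\log m))$ | 6(a) |
| Monotone and in $[0,1]$ | Lookup table | $\le2^{m/2}$ | 6(b) |
| Monotone and in $[0,1]$ | $\exp\exp(O(\sqrt m\log m))$ features | $\le1$ | 6(c) |
| Monotone **or** in $[0,1]$ | Any admissible | $\ge2^{m/2-o(m)}$ | 7 |
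| Monotone logit, log loss | Any admissible | $\ge\exp(m^{3/4})$ | 8 |

Section II discusses earlier work. Section III constructs a random calibrating function and a test function for it. Section IV proves the theorems, Section V applies them to specific models, and Section VI concludes.

Norms and inner products refer to $\mu$, except that $\|x-x'\|_1$ is the distance between grid points. The coordinatewise minimum is $x\wedge x'$, and $(R)_d=R(R-1)\cdots(R-d+1)$. Logarithms are natural, and $c,C$ are positive absolute constants. Throughout, $m$ is sufficiently large, and asymptotic notation is uniform in $K$ and $\Phi$.

## II. Related work

### A. Methods that impose the shape

Calibration of several classifiers has been treated by isotonic regression [2] and by isotonic Bernstein polynomials [3]. Curmei and Hall [4] developed multivariate shape-constrained regression with sums of squares and proved its consistency. Hard monotonicity has also been imposed on interpolated tables [5], on kernel machines [6], and on networks with signed weights [7].

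In approximation theory, the price of a constraint is measured by shape-preserving widths [8] and by the constrained widths of DeVore, Petrova, Siegel and Wojtaszczyk [9]. Temlyakov [10] introduced widths in which the space may be chosen from a library.

### B. Methods that omit or repair the shape

Bshouty and Tamon [11] showed that degree $O(\sqrt m)$ suffices to approximate monotone Boolean functions. Kunsch [12] treated continuous variables and noted that his approximant need not be monotone. Lange, Rubinfeld and Vasilyan [13] and Lange and Vasilyan [14] repair such an approximant by a nonlinear local algorithm. Their output is a single monotone predictor of description length $\exp(\tilde O(\sqrt m))$, just beyond the threshold (2).

### C. Comments and challenge

These works leave open whether the shape can be imposed inside (1) at a cost comparable to that of the unrestricted model. Counting alone does not decide this, because the unrestricted model already approximates every target. A variance bound for each feature is also insufficient, because the features are selected from a doubly exponential set.

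Several ingredients below are borrowed. The random rules follow Talagrand [15], and the addressing in Theorem 8 is modeled on the two-level functions of Chen, Waingarten and Xie [16]. The test function uses the collision method of Aaronson and Shi [17], through a variant of Zhandry's small-range distributions [18]. Interpolation at widely spaced nodes is standard for dual polynomials [19]. The use of set systems with small overlaps to obtain independence goes back to Nisan and Wigderson [20] and Siegel [21]. Splitting a likelihood ratio by degree is the low-degree method [22].

The work here lies in two steps. The collision test is made nearly orthogonal to a whole admissible dictionary. Monotonicity is then shown to control a predictor on the rare points where that test is large.

## III. Methodology

The construction is used in two regimes:

- **Regime A:** $2\le K\le m^{1/25}$ and $n=2\lceil K\sqrt m\log^2m\rceil$.
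- **Regime B:** $K=2$ and $n=2\lceil m^{0.27}\rceil$.

In both, put

$$y=\lceil5n^{7/4}\rceil,\qquad N=y^2,\qquad M=(2N)^{30y}.$$

Then $\log M\le m^{0.95}$ in regime A, and $\log M\le m^{0.475}$ in regime B.

### A. Interpolation weights

**Lemma 1.** *There are integers $N>R_1>\dots>R_n\ge1$ and reals $\omega_1,\dots,\omega_n$ such that, with $t_i=N/R_i$,*

$$12\,i^{5/2}\le t_i\le36\,i^{5/2},\qquad|\omega_i|\le3\cdot2^{-i/2},$$

*and $P(1)=\sum_i\omega_iP(t_i)$ for every polynomial $P$ of degree less than $n$.*

*Proof of Lemma 1.* Set $R_n=n$ and $R_i=\lceil(1+1/i)^{5/2}R_{i+1}\rceil$. Then

$$0\le i^{5/2}R_i-(i+1)^{5/2}R_{i+1}\le i^{5/2}.$$

Hence $n^{7/2}\le i^{5/2}R_i\le2n^{7/2}$. Since $25n^{7/2}\le N\le36n^{7/2}$, the bounds on $t_i$ follow.

Take the Lagrange weights $\omega_i=\prod_{j\ne i}(t_j-1)/(t_j-t_i)$. For $i>j$ we have $(t_i-1)/(t_j-1)\ge t_i/t_j\ge(i/j)^{5/2}$. Therefore

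$$\frac1{|\omega_i|}\ge\prod_{j<i}\Big(\frac ij\Big)^{1/2}\prod_{j\ge1,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac12\Big(\frac{i^i}{i!}\Big)^{1/2}\ge2^{(i-3)/2}.$$

The infinite product equals $1/2$ by Euler's product for the sine. □

### B. A random calibrating function

Let $\beta=1/(K\sqrt m)$, and define

$$\nu(x)=2ey\exp\Big(\beta\sum_{k=1}^m\big(x_k-\tfrac{K+1}2\big)\Big),\qquad\rho(x,x')=e^{-\beta\|x-x'\|_1/2}.$$

The function $\nu$ is a product of positive increasing functions of single coordinates. It is therefore the distribution function of a finite measure on $\Omega$. Draw a Poisson process with this intensity and call its points *rules*. Several rules may share a location.

A rule located at $v$ is *active* at $x$ if $v\le x$. Let $A(x)$ be the set of active rules. Then $|A(x)|$ is Poisson with mean $\nu(x)$, and $A(x)\cap A(x')=A(x\wedge x')$.

Give every rule $T$ an independent uniform *color* $\chi(T)\in\{1,\dots,N\}$. The random calibrating function is

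$$f(x)=\mathbb I\{\text{two rules in }A(x)\text{ have the same color}\}. \tag{4}$$

It is monotone. Below, $\mathbb E$ averages over rules and colors, and $\mathbb E_\chi$ averages over colors with the rules fixed.

Let $\mathcal B=\{x:2y\le\nu(x)\le2e^2y\}$. Chebyshev's inequality gives $\mu(\mathcal B)\ge11/12$. For $x,x'\in\mathcal B$,

$$\nu(x\wedge x')=\sqrt{\nu(x)\nu(x')}\;\rho(x,x')\le15y\,\rho(x,x'). \tag{5}$$

**Lemma 2.** *With probability $1-o(1)$, any $n/2$ distinct rules are simultaneously active on a part of $\mathcal B$ of measure at most $\kappa$. Here $\kappa=K^{-m}e^{o(m)}$ in regime A. In regime B, $\kappa=2^{-s}$ with $s=\lfloor m^{0.77}/\log^2m\rfloor$.*

*Proof of Lemma 2.* Let $v$ be the coordinatewise maximum of the locations of $n/2$ rules. Then $|A(v)|\ge n/2$, and these rules are all active at $x$ exactly when $x\ge v$. For each fixed $v$,

$$\mathbb P\{|A(v)|\ge n/2\}\le\nu(v)^{n/2}.$$

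(i) In regime A, a union bound shows that with probability at least $1-K^{-m}$, every such maximum has $\nu(v)>K^{-4m/n}$. If $x\in\mathcal B$ and $x\ge v$, then

$$\|x-v\|_1=\frac1\beta\log\frac{\nu(x)}{\nu(v)}\le K\sqrt m\Big(\log(15y)+\frac{4m\log K}n\Big)\le\frac m{\log m}.$$

There are at most $\binom{m+\lfloor m/\log m\rfloor}{m}=e^{o(m)}$ such points $x$.

(ii) In regime B, at most $(m+1)^s$ points $v$ have $s$ or fewer coordinates equal to 2. Each has $\nu(v)\le e^{-\sqrt m/5}$. The probability that one of them has $n/2$ active rules is at most $(m+1)^s\exp(-m^{0.77}/5)=o(1)$. For every other $v$, $\mu\{x\ge v\}\le2^{-s}$. □

On the event of Lemma 2, let

$$\mathcal G=\{x\in\mathcal B:\ y\le|A(x)|\le30y\}.$$

Off that event, let $\mathcal G=\emptyset$. The set $\mathcal G$ depends only on the rules. By Chebyshev's inequality, a fixed $x\in\mathcal B$ violates the size condition with probability at most $15/y$. Thus $\mathbb E\mu(\mathcal G)\ge1/2$.

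### C. The test function

Let $\mathcal R$ be a uniformly random set of $R$ colors, and let $t=N/R$. For a set $I$ of rules that carries $d$ distinct colors, put

$$Z_{R,I}=\mathbb E_{\mathcal R}\prod_{T\in I}t\,\mathbb I\{\chi(T)\in\mathcal R\}=\frac{(R)_d}{(N)_d}\,t^{|I|}. \tag{6}$$

This is the likelihood ratio for coloring $I$ from a random palette of size $R$. Define

$$Z_i(x)=\mathbb I_{\mathcal G}(x)\,Z_{R_i,A(x)},\qquad g=\mathbb I_{\mathcal G}-\sum_{i=1}^n\omega_iZ_i. \tag{7}$$

Call a random function $h$ on $\Omega$ *balanced* if the following hold for every realization of the rules:

- $|h|\le M$, and $h=0$ off $\mathcal G$;
- $h(x)$ depends only on the colors of $A(x)$;
- $h(x)$ has conditional mean zero given the colors of any set of at most $n$ rules.

**Lemma 3.** *There is an absolute constant $c_1>0$ for which the following hold.*

*(a) The function $g$ is balanced, and $\mathbb E\langle g,1-f\rangle\ge c_1$.*

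*(b) We have $Z_i\ge0$ and $\mathbb E_\chi Z_i(x)\le1$. If $30t_i^2\le y$, then*

$$\mathbb E_\chi Z_i(x)^2\le e^{900t_i^2},\qquad\mathbb E\,Z_i(x)Z_i(x')\le e^{900t_i^2\rho(x,x')}.$$

*(c) For every $i$, $Z_i=Z_i^{\rm lo}+Z_i^{\rm hi}$, where $Z_i^{\rm hi}$ is balanced and*

$$\mathbb E\,Z_i^{\rm lo}(x)Z_i^{\rm lo}(x')\le\sum_{j=0}^n\frac{(m^3\rho(x,x'))^j}{j!}.$$

*Proof of Lemma 3.* (a) For nonempty $I$, the right side of (6) is

$$t^{|I|-d}\prod_{k=1}^{d-1}\frac{1-kt/N}{1-k/N}.$$

This is a polynomial in $t$ of degree less than $|I|$, and it equals 1 at $t=1$. Also $Z_{R,\emptyset}=1$.

Each factor inside the expectation in (6) has mean one over its color. So for $x\in\mathcal G$ and $I\subset A(x)$ with $|I|\le n$, the conditional mean of $g(x)$ given the colors of $I$ is $1-\sum_i\omega_iZ_{R_i,I}$. This vanishes by Lemma 1. Moreover $|g|\le9N^{30y}\le M$.

Suppose that $x\in\mathcal G$ and $f(x)=0$, and write $S=|A(x)|$. If $S>R_i$, then $Z_i(x)=0$. Otherwise

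$$Z_i(x)=\prod_{k<S}\frac{1-kt_i/N}{1-k/N}\le\exp\Big(-\binom S2\frac{t_i-1}N\Big)\le e^{-4i}.$$

Hence $g(x)\ge1/2$. For $x\in\mathcal G$, the colors in $A(x)$ are distinct with probability at least $e^{-S^2/N}\ge e^{-900}$. Thus $c_1=e^{-900}/4$ works.

(b) The first two claims follow from (6). Let $H$ be the size of the intersection of two independent palettes. Its factorial moments satisfy $\mathbb E(H)_k=(R)_k^2/(N)_k\le(R^2/N)^k$. Therefore

$$\mathbb Ee^{uH}\le\exp\big((e^u-1)R^2/N\big),\qquad u\ge0. \tag{8}$$

Take $R=R_i$, $t=t_i$, $x,x'\in\mathcal G$ and $b=|A(x\wedge x')|\le30y$. Then $u=bt^2/N\le1$. Using $z^b\le e^{b(z-1)}$ for $z\ge0$, and then (8),

$$\mathbb E_\chi Z_i(x)Z_i(x')=\mathbb E\Big(\frac{t^2H}N\Big)^b\le\exp\Big(\frac N{t^2}(e^u-1-u)\Big)\le e^{b^2t^2/N}.$$

With $x=x'$, this is the first bound. In general the right side is at most $e^{\gamma b}$, where $\gamma=30t^2/y\le1$. Since $b$ is Poisson, $\mathbb Ee^{\gamma b}\le e^{2\gamma\nu(x\wedge x')}$. Now apply (5).

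(c) Expanding (6) gives $Z_{R,A(x)}=\sum_{I\subset A(x)}z_I$, where

$$z_I=\mathbb E_{\mathcal R}\prod_{T\in I}\big(t\,\mathbb I\{\chi(T)\in\mathcal R\}-1\big).$$

Each $z_I$ has mean zero over the color of any one rule in $I$. So the $z_I$ are orthogonal. They satisfy $|z_I|\le N^{|I|}$, and Jensen's inequality gives $\mathbb E_\chi z_I^2\le(t-1)^{|I|}\le N^{|I|}$.

On $\mathcal G$, let $Z_i^{\rm lo}$ collect the terms with $|I|\le n$, and let $Z_i^{\rm hi}$ collect the others. Set both to zero off $\mathcal G$. Then $|Z_i^{\rm hi}|\le(1+N)^{30y}\le M$, and $Z_i^{\rm hi}$ is balanced. Orthogonality gives

$$\mathbb E_\chi Z_i^{\rm lo}(x)Z_i^{\rm lo}(x')\le\sum_{j\le n}\binom bjN^j.$$

Finally use $\mathbb E\binom bj=\nu(x\wedge x')^j/j!$, inequality (5), and $15yN\le m^3$. □

### D. Correlation with a large dictionary

Put $r=\lceil\ell(m,K)^3\rceil$.

**Lemma 4.** *Let $h$ be balanced, and let $\Psi$ be a fixed dictionary with $|\Psi|\le e^r$. Then*

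$$\Big(\mathbb E\max_{\phi\in\Psi}\langle h,\phi\rangle^2\Big)^{1/2}\le\zeta,$$

*where $\zeta=K^{-m/2}e^{o(m)}$ in regime A and $\zeta\le\exp(-m^{0.76})$ in regime B.*

*Proof of Lemma 4.* Fix the rules. We may assume that $\mathcal G\ne\emptyset$. Expand $\mathbb E_\chi\langle h,\phi\rangle^{2r}$ as a sum over tuples $(x^1,\dots,x^{2r})\in\mathcal G^{2r}$.

Suppose that some $A(x^k)$ has at most $n$ rules in common with the union of the other active sets. Average first over the colors of its remaining rules. These occur only in the factor $h(x^k)$, whose average is zero because $h$ is balanced. So this tuple contributes nothing.

In every other tuple, each $A(x^k)$ shares at least $n/2$ rules with the union of its predecessors, or at least $n/2$ with the union of its successors. At least $r$ indices are of the same kind. There are at most $2\cdot4^r$ ways to choose the kind and to mark $r$ such indices. By symmetry, consider predecessors.

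Given the earlier points, their active sets contain at most $60ry$ rules in total. By Lemma 2, a marked point is confined to a set of measure at most

$$\theta=(60ry)^{n/2}\kappa.$$

Integrate $\prod_k|\phi(x^k)|$ from the last point to the first. A marked index contributes at most $\theta\|\phi\|_\infty$, and an unmarked index at most $\|\phi\|_1$. Hence

$$\mathbb E_\chi\langle h,\phi\rangle^{2r}\le2\big(4M^2\theta\,\|\phi\|_1\|\phi\|_\infty\big)^r. \tag{9}$$

If $\|\phi\|_2\le1$, then $|\phi|\le K^{m/2}$. Split $\phi$ into its parts on $\{|\phi|\le1\}$ and on $\{2^{j-1}<|\phi|\le2^j\}$ for $j\ge1$. There are at most $m^2$ nonzero parts, and each has $\|\cdot\|_1\|\cdot\|_\infty\le2$. By (9) and Minkowski's inequality,

$$\big(\mathbb E_\chi\langle h,\phi\rangle^{2r}\big)^{1/(2r)}\le4m^2M\sqrt\theta.$$

The maximum over $\Psi$ costs a factor $|\Psi|^{1/(2r)}\le2$. So $\zeta=8m^2M\sqrt\theta$ works.

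The quantity $\frac n2\log(60ry)$ is $O(m/\log m)$ in regime A and $O(m^{0.77}/\log^3m)$ in regime B. The bounds on $M$ and $\kappa$ complete the proof. □

### E. Raising and lowering the scores

Let $0<L\le\sqrt m$, $\eta=L/\sqrt m$ and $k=\lfloor K/2\rfloor$. Define a Markov operator $U_+$ on $\Omega$ as follows: independently with probability $\eta$, each coordinate with value at most $k$ is increased by $k$. Define $U_-$ by reversing the order of the levels. For monotone $p$,

$$U_-p\le p\le U_+p. \tag{10}$$

For $U=U_\pm$, put $Q(x,x')=K^{-m}\sum_zU(x,z)U(x',z)\ge0$. The adjoint of $U$ satisfies

$$\|U^*h\|_2^2=\sum_{x,x'}Q(x,x')h(x)h(x').$$

**Lemma 5.** *The operator norm of $U$ on $L_2(\mu)$ is at most $e^{L\sqrt m/2}$. For every real $j\ge0$,*

$$\sum_{x,x'}Q(x,x')\rho(x,x')^j\le\exp\Big(L^2-\frac L{10}\min\{j,\sqrt m\}\Big).$$

*Proof of Lemma 5.* The column sums of $U$ are at most $(1+\eta)^m$. The first claim follows by Jensen's inequality.

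The sum in the second claim factorizes over coordinates. Each factor is

$$\frac{k(1-\eta)^2+k(1+\eta^2+2\eta e^{-j\beta k/2})+K-2k}K=1+\frac{2k}K\Big(\eta^2-\eta\big(1-e^{-j\beta k/2}\big)\Big).$$

Here $2/3\le2k/K\le1$, and so $j\beta k/2\ge j/(6\sqrt m)$. By concavity,

$$\tfrac23\big(1-e^{-j/(6\sqrt m)}\big)\ge\tfrac1{10}\min\{j/\sqrt m,1\}.$$

Multiply the $m$ factors and use $1+z\le e^z$. □

## IV. Theoretical analysis

The first subsection gives the upper bounds. The other two prove the lower bounds.

### A. Attainable budgets

Part (a) below is the argument of [11], [12], included for comparison.

**Theorem 6.** *Let $0<\epsilon<1$ and $D=(mK)^{\lceil\sqrt m/\epsilon^2\rceil}$. For each of the following statements there is one dictionary $\Phi$ such that every monotone $f:\Omega\to[0,1]$ has a predictor $p$ with the stated properties.*

*(a) $|\Phi|\le D$, $\|p\|_\Phi\le\sqrt D$ and $\|p-f\|_2\le\epsilon$.*

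*(b) $|\Phi|=K^m$, $\|p\|_\Phi\le K^{m/2}$ and $p=f$.*

*(c) $|\Phi|\le(3/\epsilon)^D$, $\|p\|_\Phi\le1$, $\|p-f\|_2\le3\epsilon$, and $p$ is monotone with values in $[0,1]$.*

*Proof of Theorem 6.* (a) Let $X,X'$ be independent uniform levels, and let $\tau(v)=\mathbb E\operatorname{sgn}(v-X')$. For non-decreasing $q$ with values in $[0,1]$,

$$\operatorname{Var}q(X)\le\tfrac12\mathbb E|q(X)-q(X')|=\mathbb E\,q(X)\tau(X).$$

Apply this in each coordinate. Since $\tau$ has mean zero and $|\tau|\le1$, the orthogonal ANOVA decomposition $f=\sum_Sf_S$ satisfies

$$\sum_S|S|\,\|f_S\|_2^2\le\Big\langle f,\sum_k\tau(x_k)\Big\rangle\le\sqrt m.$$

So the projection $\Pi$ onto the terms with $|S|\le\lceil\sqrt m/\epsilon^2\rceil$ has error at most $\epsilon$. Its range has dimension at most $D$. Take an orthonormal basis of that range.

(b) Take any orthonormal basis of $L_2(\mu)$.

(c) Take a maximal $3\epsilon$-separated set of monotone $[0,1]$-valued functions. Their images under $\Pi$ are $\epsilon$-separated in a unit ball of dimension at most $D$. A volume comparison bounds their number by $(3/\epsilon)^D$. □

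### B. Necessary budget under shape restriction

**Theorem 7.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $m$ be sufficiently large, let $2\le K\le m^{1/25}$, and let $\Phi$ be admissible. Then there is a monotone $f:\Omega\to\{0,1\}$ such that*

$$\|p\|_\Phi\ge K^{m/2}e^{-o(m)}$$

*whenever $\|p-f\|_2\le\epsilon_0$ and $p$ is either monotone or $[0,1]$-valued.*

*Proof of Theorem 7.* Work in regime A, with $\epsilon_0\le1$ to be chosen. Suppose that every monotone $\{0,1\}$-valued function has such a predictor with budget at most $\lambda$. Fix one predictor for each function, and let $p$ be the one assigned to the random function (4). Then $\|p\|_2\le2$. No independence between $p$ and $g$ is used.

The main step is to prove that, for all $i\le n$,

$$\mathbb E|\langle Z_i,p\rangle|\le C2^{i/4}+\lambda\zeta e^{o(m)}. \tag{11}$$

If $p$ is $[0,1]$-valued, then $|\langle Z_i,p\rangle|\le\|Z_i\|_1$, whose mean is at most 1. If $p$ is monotone, then $Z_i\ge0$ and (10) give

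$$|\langle Z_i,p\rangle|\le|\langle Z_i,U_+p\rangle|+|\langle Z_i,U_-p\rangle|.$$

It therefore suffices to bound $\mathbb E|\langle Z_i,Up\rangle|$ for $U=U_\pm$, with $L$ depending on $i$.

(i) Suppose that $t_i\le m^{1/4}$. Then $30t_i^2\le y$, so Lemma 3(b) applies. Put $B=900t_i^2\le900\sqrt m$ and $L=10(900+\log B)$. Considering the cases $B\rho\le1$ and $B\rho>1$ separately gives

$$e^{B\rho}\le e+e^{900\sqrt m}(B\rho)^{\sqrt m}.$$

Lemma 5 with $j=0$ and $j=\sqrt m$ now yields $\mathbb E\|U^*Z_i\|_2^2\le(e+1)e^{L^2}$. Since $L\le C\log(2i)$,

$$\mathbb E|\langle Z_i,Up\rangle|\le2\,\mathbb E\|U^*Z_i\|_2\le4e^{L^2/2}\le C2^{i/4}.$$

(ii) Suppose that $t_i>m^{1/4}$. Then $i\ge cm^{1/10}$. Put $L=30n\log m/\sqrt m$, so that $L\le m^{0.045}$. Because $n\ge\sqrt m$,

$$\tfrac L{10}\min\{j,\sqrt m\}\ge3j\log m\qquad(0\le j\le n).$$

Lemmas 3(c) and 5 give $\mathbb E\|U^*Z_i^{\rm lo}\|_2^2\le e^{1+L^2}$. As $L^2\le m^{0.09}$,

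$$\mathbb E|\langle Z_i^{\rm lo},Up\rangle|\le4e^{L^2/2}\le C2^{i/4}.$$

For the other part, apply Lemma 4 to the dictionary $\{e^{-L\sqrt m/2}U\phi:\phi\in\Phi\}$. This gives

$$\mathbb E|\langle Z_i^{\rm hi},Up\rangle|\le\lambda\,\mathbb E\max_{\phi\in\Phi}|\langle Z_i^{\rm hi},U\phi\rangle|\le\lambda\zeta e^{L\sqrt m/2}.$$

Since $L\sqrt m=o(m)$, inequality (11) is proved.

(iii) By (7),

$$\langle g,1-f\rangle=\langle g,1-p\rangle+\langle\mathbb I_{\mathcal G},p-f\rangle-\sum_i\omega_i\langle Z_i,p-f\rangle.$$

By Lemma 4 for $\Phi\cup\{1\}$, the first term has mean at most $(1+\lambda)\zeta$. The second term is at most $\epsilon_0$.

Fix an integer $i_0$. For $i\le i_0$, Lemma 3(b) gives $\mathbb E|\langle Z_i,p-f\rangle|\le\epsilon_0e^{450t_i^2}$. For $i>i_0$, use (11) and $\mathbb E\langle Z_i,f\rangle\le1$. With Lemmas 1 and 3(a), we obtain

$$c_1\le C(i_0)\,\epsilon_0+C2^{-i_0/4}+(1+\lambda)\zeta e^{o(m)},$$

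where $C(i_0)$ depends only on $i_0$.

Choose $i_0$ so that the second term is at most $c_1/4$. Then choose $\epsilon_0$ so that the first term is at most $c_1/4$. Both choices are absolute. Since $\zeta=K^{-m/2}e^{o(m)}$, it follows that $\lambda\ge K^{m/2}e^{-o(m)}$. □

### C. Necessary budget with a logistic link

Let $\sigma(z)=1/(1+e^{-z})$. The predictor $\sigma(p)$ meets the range constraint automatically, and it is monotone exactly when $p$ is. Small excess log loss controls the logit only in $L_1$, so Theorem 7 does not apply.

**Theorem 8.** *There is an absolute constant $\epsilon_1>0$ with the following property. Let $K=2$, let $m$ be sufficiently large, and let $\Phi$ be admissible. Then there is a monotone $F:\Omega\to\{0,1\}$ such that*

$$\|p\|_\Phi\ge\exp(m^{3/4})$$

*for every monotone $p$ for which $\sigma(p)$ has excess log loss at most $\epsilon_1$ when the true calibrating function is $\sigma(F)$.*

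In contrast, Theorem 6(a) gives an unrestricted logit with excess log loss at most $\epsilon^2/8$ and budget $\exp(O(\epsilon^{-2}\sqrt m\log m))$.

*Proof of Theorem 8.* The pointwise excess loss is $\psi(p)-\psi(F)-\psi'(F)(p-F)$, where $\psi(z)=\log(1+e^z)$. It is convex in $p$, and $\psi''\ge c$ on $[-1,2]$. So it is at least $c\min\{|p-F|,|p-F|^2\}$. It therefore suffices to prove the bound under the assumption $\|p-F\|_1\le\epsilon$, for an absolute $\epsilon\in(0,1]$.

Write the number of classifiers as $3m$ in this proof. One or two surplus coordinates can be averaged out, which preserves monotonicity and increases neither the error nor the budget. Split the scores into three blocks $(u,u',x)$ of length $m$, and use regime B on the block $x$.

(i) This part builds the target. Let $w=\lceil m^{0.48}\rceil$ and $J=2^{w-2}$. Given $w$-subsets $W_1,\dots,W_J$ of $\{1,\dots,m\}$, let $\mathcal D_j$ be the set of $u$ that are identically 2 on $W_j$ and on no other $W_l$. These sets are disjoint.

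For independent uniform subsets, the bound (8) gives $\mathbb E2^{|W_j\cap W_l|}\le e^{w^2/m}\le2$ when $j\ne l$. Hence

$$\mathbb E\mu(\mathcal D_j)\ge2^{-w}-2J\,2^{-2w}=2^{-w-1}.$$

Fix subsets with $\sum_j\mu(\mathcal D_j)\ge1/8$. Define $\mathcal D'_l$ for the block $u'$ in the same way, with level 1 in place of level 2.

Draw one set of rules, and an independent coloring for every pair $(j,l)$. Let $f_{jl}$ and $g_{jl}$ be the functions (4) and (7). Define

$$F=\bigvee_j\Big(\mathbb I\{u\equiv2\text{ on }W_j\}\wedge\bigwedge_l\big(\mathbb I\{u'\not\equiv1\text{ on }W_l\}\vee f_{jl}(x)\big)\Big).$$

This function is monotone, and it equals $f_{jl}(x)$ when $(u,u')\in\mathcal D_j\times\mathcal D'_l$. Let $G=g_{jl}(x)$ on that cell, and let $G=0$ outside all cells. By Lemma 3(a),

$$\mathbb E\langle G,1-F\rangle\ge c_1/64. \tag{12}$$

As before, suppose that every realization of $F$ has a monotone $p$ with $\|p-F\|_1\le\epsilon$ and $\|p\|_\Phi\le\lambda$.

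(ii) This part bounds the correlation with the dictionary. Let $\Psi$ consist of the normalized nonzero sections $\phi(u,u',\cdot)$ for $\phi\in\Phi\cup\{1\}$. Then $|\Psi|\le4^m(|\Phi|+1)\le e^r$. By the Cauchy–Schwarz inequality in $(u,u')$,

$$\langle G,\phi\rangle^2\le\sum_{j,l}\mu(\mathcal D_j)\mu(\mathcal D'_l)\max_{\phi'\in\Psi}\langle g_{jl},\phi'\rangle^2.$$

Lemma 4 gives

$$\mathbb E|\langle G,1-p\rangle|\le(1+\lambda)\exp(-m^{0.76}). \tag{13}$$

(iii) This part controls the large values of $G$. Fix $\delta>0$. Write $g=g'+g''$, where $g''$ collects the terms of (7) with $i>i_0$. For $B>0$,

$$(|g|-B)_+\le (g')^2/B+|g''|.$$

By Lemmas 1 and 3(b), we can choose $i_0$ and then $B$, depending only on $\delta$, such that $h_{jl}=(|g_{jl}|-B)_+$ satisfies $\mathbb E_\chi h_{jl}(x)\le\delta$ for all $x$ and all rules.

Let $\bar h$ be the largest of the averages $J^{-1}\sum_lh_{jl}(x)$ and $J^{-1}\sum_jh_{jl}(x)$, over all $x$ and all values of the free index. There are $2J2^m$ such averages. Given the rules, each is an average of $J$ independent variables in $[0,M]$. Hoeffding's maximal inequality gives

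$$\mathbb E\bar h\le\delta+CM\sqrt{m/J}=\delta+o(1).$$

Let $H=(|G|-B)_+$, and let $q$ be any monotone function. Its positive part $q_+$ is non-decreasing in $u'$. So for fixed $(u,x)$, the integral of $q_+$ over $\{u'\equiv1\text{ on }W_l\}$ is at most $2^{-w}$ times its integral over all $u'$. Multiply by $h_{jl}(x)$, sum over $l$, and integrate over $x$ and the disjoint sets $\mathcal D_j$. This gives $\langle H,q_+\rangle\le\bar h\|q_+\|_1$.

The negative part $q_-$ is non-increasing in $u$, so the same argument applies with the two blocks exchanged. Thus

$$\langle H,|q|\rangle\le\bar h\,\|q\|_1.$$

Apply this to $q=p$ and to $q=F$. Since $|G|\le B+H$ and $\|p\|_1\le2$,

$$\mathbb E|\langle G,p-F\rangle|\le B\epsilon+3\delta+o(1). \tag{14}$$

Choose $\delta$, and then $\epsilon$, so that (14) is at most $c_1/128$. Together, (12)–(14) give $1+\lambda\ge c\exp(m^{0.76})$. For large $m$ this implies $\lambda>\exp((3m+2)^{3/4})$. □

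## V. Consequences for specific models

### A. Spaces selected from a library

**Corollary 9.** *Let $2\le K\le m^{1/25}$, and let $\mathcal L$ be a family of linear spaces of dimension at most $D$, with $\log|\mathcal L|\le\ell(m,K)/2$. Suppose that every monotone $f:\Omega\to\{0,1\}$ is within $\epsilon_0$ in $L_2$ of a monotone or $[0,1]$-valued member of some space in $\mathcal L$. Then $D\ge K^me^{-o(m)}$.*

*Proof of Corollary 9.* The union of orthonormal bases of these spaces is admissible. Each approximant has budget at most $2\sqrt D$. Apply Theorem 7. □

No bound on the coefficients is assumed here, and the space may depend on $f$.

For binary scores, polynomials of degree at most $(1/2-\delta)m$ form a space of dimension at most $2^me^{-2\delta^2m}$. A multivariate version of the method in [1] therefore needs degree at least $(1/2-o(1))m$, however its constraints are certified.

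### B. Ensembles and networks

Consider a sum of $T$ base learners from an admissible dictionary, with outputs in $[-1,1]$ and weights in $[-W,W]$. If the sum must be monotone, Theorem 7 gives $TW\ge K^{m/2}e^{-o(m)}$ for some target.

Base learners with real parameters are covered as well. Suppose that an infinite dictionary has a $K^{-m}$-net of at most $\exp(\ell(m,K)/2)$ of its members. Add an orthonormal basis of $L_2(\mu)$ to the net. The result is admissible, and every original feature has budget at most 2 in it. So Theorem 7 holds with the loss of a factor 2.

### C. Continuous scores

**Corollary 10.** *Fix $0<\delta\le1/25$. Let $\Phi$ be a dictionary in $L_2([0,1]^m)$ with $\log|\Phi|\le\exp(m^{1/2-2\delta})$. Then there is a continuous monotone $f:[0,1]^m\to[0,1]$ such that every monotone or $[0,1]$-valued $p$ with $\|p-f\|_2\le\epsilon_0/2$ has $\|p\|_\Phi\ge m^{(\delta/2-o(1))m}$.*

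*Proof of Corollary 10.* Average the features over the cells of the grid with $K=\lfloor m^\delta\rfloor$, and apply Theorem 7. Cell averaging preserves both constraints. It increases neither the budget nor the distance to a step function on this grid. Finally, smooth the resulting step function by a narrow moving average, which keeps it monotone and changes it by less than $\epsilon_0/2$. □

The order $m\log m$ of the logarithm is optimal. On a grid with $K=\lceil m/\epsilon^2\rceil$, the oscillations of a monotone function telescope along at most $mK^{m-1}$ diagonals, as in [12]. The squared error of cell averaging is thus at most $\epsilon^2$, and Theorem 6(b) applies.

## VI. Conclusions and future work

For one classifier, the shape constraints of [1] are compatible with flexibility and tractability. For many classifiers, either constraint alone raises the budget from $\exp(O(\sqrt m\log m))$ to that of a lookup table. Learning the features does not help until their description length reaches $\exp(m^{1/2-o(1)})$, the scale at which a single feature can describe the whole target.

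The results are asymptotic worst-case statements for independent scores, and the constants $\epsilon_0$ and $\epsilon_1$ obtained here are very small. Three questions remain open. The first is whether the exponent $3/4$ in Theorem 8 can be raised to 1. The second is whether a link helps when the error is measured by the Brier score. The third is whether the ensemble bound holds for the number of members when their weights are unrestricted.
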